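# An entropy criterion for stochastic ordering, at all sample sizes, of heterogeneous last passage times and largest Wishart eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of independent exponential or geometric variables is the time that one customer spends in a line of servers. With $m$ customers it becomes a last passage time with row-dependent parameters. Likewise, a weighted sum of chi-square variables is the case $m=1$ of the largest eigenvalue of a real or complex central Wishart matrix with $m$ degrees of freedom. In each of these models, and for a family of Jack measures extending negative binomial convolutions, we determine exactly when two parameter vectors give stochastically ordered variables for every $m$. The criterion compares two sums of truncated relative entropies, and it is strictly weaker than weak majorization of the logarithms. Under the latter condition we also couple two exponential or geometric lines so that one is faster for all arrival sequences at once.

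## 1. Introduction

Sums of independent variables with unequal parameters have awkward distribution functions, so one wants to compare them by looking at the parameters alone. The basic comparison is the *usual stochastic order*: $X\le_{st}Y$ if $\mathbb P(X>t)\le \mathbb P(Y>t)$ for all $t$.

Let $G_{\alpha,\beta}$ be gamma with shape $\alpha$ and rate $\beta$. Let $N_{\alpha,p}$ be negative binomial on $\{0,1,\dots\}$ with shape $\alpha$ and success probability $p=1-q$. Convolutions of these variables are known to increase stochastically as $\log\beta$ or $\log p$ spreads out in the sense of majorization; see [4], [5], [16], [20]. Zhang [21] unified such results, for unequal shapes, in a reverse-coupled majorization order. All of these are sufficient conditions.

A convolution is the first member of a natural sequence. Put $m$ customers in front of $n$ first-come first-served stations in series, with independent exponential service times of rate $\beta_i$ at station $i$. The last customer leaves at time

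$$\mathcal G^{(m)}_\beta=\max_{\gamma}\sum_{(i,j)\in\gamma}w_{ij}.$$

Here $w_{ij}$ is the service time of customer $j$ at station $i$, and $\gamma$ runs over the monotone lattice paths from $(1,1)$ to $(n,m)$. This last passage time has the law of the largest eigenvalue of a complex Wishart matrix [2], [10]. It corresponds to shape $\alpha=1$, and real Wishart matrices correspond to $\alpha=\frac12$. Geometric service times give a discrete version $\mathcal N^{(m)}_p$, which extends to every shape $\alpha>0$ (Section 2). For $m=1$ these variables are $\sum_iG_{\alpha,\beta_i}$ and $\sum_iN_{\alpha,p_i}$.

We show that the comparison problem for the whole sequence has an explicit solution.

**Theorem 1.1.** *Let $\alpha\in\{\frac12,1\}$, and let $\beta,\beta'$ be positive vectors, possibly of different lengths. The following are equivalent.*

1. *$\mathcal G^{(m)}_{\beta}\le_{st}\mathcal G^{(m)}_{\beta'}$ for every $m\ge1$.*
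2. *$\mathcal G^{(m)}_{\beta}\le_{st}\mathcal G^{(m)}_{\beta'}$ for infinitely many $m$.*
3. *For every $c>0$,*
$$\sum_{\beta_i<c}\Big(\frac{\beta_i}c-1-\log\frac{\beta_i}c\Big)\le\sum_{\beta'_i<c}\Big(\frac{\beta'_i}c-1-\log\frac{\beta'_i}c\Big).$$

*For every $\alpha>0$ and all vectors $p,p'$ with entries in $(0,1)$, the same equivalence holds for $\mathcal N^{(m)}_p$ and $\mathcal N^{(m)}_{p'}$. Condition (3) then reads: for every $c\in(0,1)$,*
$$\sum_{p_i<c}\Big(c\log\frac c{p_i}+(1-c)\log\frac{1-c}{1-p_i}\Big)\le\sum_{p'_i<c}\Big(c\log\frac c{p'_i}+(1-c)\log\frac{1-c}{1-p'_i}\Big).$$

Each side of (3) is the relative entropy cost of bringing every station up to speed $c$. Large deviations as $m\to\infty$ make (3) necessary. The main point is that this asymptotic condition implies the exact inequality at every $m$ and every threshold.

The criterion reaches beyond majorization. For example, a line with rates $(10,10,18)$ finishes any batch stochastically sooner than a line with rates $(8,15,15)$, although the logarithms of these rates are not comparable. Under the majorization hypothesis we can prove a stronger conclusion.

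**Theorem 1.2.** *Consider two lines of $n$ exponential stations with $\log\beta\prec^w\log\beta'$, or of $n$ geometric stations with $\log p\prec^w\log p'$. For each $m$, the service times can be coupled so that, simultaneously for all arrival sequences, each of the $m$ customers leaves the first line no later than the second.*

As in [21], the negative binomial case is proved first and then transferred to the gamma case. Section 3 contains the key step, an inequality that involves three parameters at a time. Theorems 1.1 and 1.2 are proved in Sections 4 and 5. Computations are collected in the appendix.

## 2. Definitions

We write $x\prec^wy$ if, for each $j$, the sum of the $j$ smallest entries of $x$ is at least that of $y$.

Let $Z$ be an $n\times m$ matrix with density proportional to $e^{-\operatorname{tr}ZZ^*}$. It is real if $\alpha=\frac12$ and complex if $\alpha=1$. Put $B=\operatorname{diag}(\beta)$. We define $\mathcal G^{(m)}_\beta$ as the largest eigenvalue of $W=B^{-1/2}ZZ^*B^{-1/2}$.

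Now let $\alpha>0$ be arbitrary. Throughout,
$$r=m\alpha,\qquad K=(n-1)\alpha .$$
Let $P_\lambda$ be the monic Jack polynomial whose parameter in the convention of [15, VI.10] is $1/\alpha$. Its coefficients are nonnegative. With products over the boxes $(i,j)$ of the partition $\lambda$, set
$$(a)_\lambda=\prod\big(a+j-1-\alpha(i-1)\big),\qquad h_\lambda=\prod\big(\mathrm{arm}+\alpha\,\mathrm{leg}+1\big).$$
Then $(r)_\lambda$ is positive if $\lambda$ has at most $m$ parts, and zero otherwise. The Cauchy identity gives
$$\sum_\lambda\frac{(r)_\lambda}{h_\lambda}P_\lambda(q)=\prod_ip_i^{-r},\qquad\sum_\lambda\frac{P_\lambda(q)}{h_\lambda}=e^{\sum q_i}.$$
Normalizing the first sum gives a random partition, and $\mathcal N^{(m)}_p$ is its largest part. Thus, for integers $k\ge0$,
$$\mathbb P(\mathcal N^{(m)}_p\le k)=F_k(q)\prod_ip_i^r,\qquad F_k(q)=\sum_{\lambda_1\le k}\frac{(r)_\lambda}{h_\lambda}P_\lambda(q).\tag{2.1}$$
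For $m=1$ this is the law of $\sum_iN_{\alpha,p_i}$. For $\alpha=1$ it is the law of the geometric last passage time, by the Robinson–Schensted–Knuth correspondence; see [12]. The polynomial $F_k$ is symmetric, and appending a coordinate $q_i=0$ does not change it.

The two versions of condition (3) have a common form.

**Definition 2.1.** In the gamma case put $\theta_i=1/\beta_i$ and $V(s)=s^2$. In the negative binomial case put $\theta_i=q_i/p_i$ and $V(s)=s(1+s)$. Define
$$D_t(x)=\int_0^x\frac{(s-t)_+}{V(s)}\,ds,\qquad H_\theta(t)=\sum_iD_t(\theta_i).$$
We write $\theta\preceq\theta'$, and call this the *entropy order*, if $H_\theta\le H_{\theta'}$ on $(0,\infty)$.

This is condition (3), with $c=1/t$ or $c=1/(1+t)$. The difference $H=H_{\theta'}-H_\theta$ is $C^1$ on $(0,\infty)$ and vanishes for large $t$. Away from the entries of $\theta$ and $\theta'$,
$$V(t)H''(t)=\nu(t):=\#\{i:\theta_i'>t\}-\#\{i:\theta_i>t\}.\tag{2.2}$$

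**Lemma 2.2.**

1. *Each of $\log\beta\prec^w\log\beta'$ and $\log p\prec^w\log p'$ implies the corresponding entropy order.*
2. *If $\theta\preceq\theta'$ in the gamma sense, then $a\theta\preceq a\theta'$ in the negative binomial sense for all $a>0$.*
3. *Suppose that $\nu$ vanishes near $0$ and $\int s\nu/V=0$. Then $\theta\preceq\theta'$ if $\nu$ has sign pattern $-,+$, or if it has sign pattern $+,-,+$ and $\int\nu/V=0$.*

*Proof.* (1) The derivative of $D_t(\theta_i)$ with respect to $-\log\beta_i$, or $-\log p_i$, is $(1-t/\theta_i)_+$. This is nonnegative and increasing, so the summands are decreasing convex functions of $\log\beta_i$ or $\log p_i$.

(2) The gamma order is scale invariant. The function $(s-t)_+s/(1+s)$ is convex in $s$, so it is a positive mixture of the functions $(s-u)_+$ with $u\ge t$. Dividing by $s^2$ shows that the negative binomial $D_t$ is a positive mixture of the gamma $D_u$.

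(3) In the first case $H(0+)=0$, and $H$ is concave and then convex. In the second case $H$ vanishes near $0$ and is convex, concave, convex. Each convex piece has zero value and zero slope at its outer end, so it is nonnegative. The concave piece then has nonnegative end values. ∎

Put $\sigma(z)=z(1-z)$, $\partial_i=\partial/\partial q_i$ and $\vartheta_i=\sigma(q_i)\partial_i$. We use the following theorem of Kaneko, which is due to Muirhead when $\alpha=\frac12$.

**Theorem 2.3** ([13]; see also [17, Section 7.5]). *Suppose that $(c)_\lambda\ne0$ for all $\lambda$ with at most $n$ parts. Then*
$${}_2F_1(a,b;c;q)=\sum_\lambda\frac{(a)_\lambda(b)_\lambda}{(c)_\lambda h_\lambda}P_\lambda(q)$$
*is the unique symmetric function $f$, analytic at $0$ with $f(0)=1$, such that for each $i$,*
$$\sigma(q_i)\partial_i^2f+\{c-K-(a+b+1-K)q_i\}\partial_if+\alpha\sum_{h\ne i}\frac{\vartheta_if-\vartheta_hf}{q_i-q_h}=abf.$$

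Take $a=-k$ and $b=r$, and let $c\to-k$. Since $(-k)_\lambda\neq0$ exactly when $\lambda_1\le k$, the series tends to $F_k$. Hence
$$(\mathcal A_i+kr)F_k=0,\qquad\mathcal A_i=\sigma(q_i)\partial_i^2+\rho(q_i)\partial_i+\alpha\sum_{h\ne i}\frac{\vartheta_i-\vartheta_h}{q_i-q_h},\tag{2.3}$$
where $\rho(z)=-(k+K)(1-z)-(r+1)z$. The substitution $q=1-p$ turns this into the same system with $c=r+1+K$. By uniqueness,
$$F_k(q)=F_k(1,\dots,1)\;{}_2F_1(-k,r;r+1+K;p).\tag{2.4}$$

## 3. Derivatives in the Negative Binomial Parameters

Fix $k$, and write $F=F_k$. The first two propositions are proved in the appendix.

**Proposition 3.1.** *Let $q\in[0,1]^n$ and $w_i=rF-p_i\partial_iF$. Then $w_i\ge0$ for every $i$. If $q_h=0$, then $w_i\ge w_h$ for every $i$.*

In particular, the probability (2.1) decreases in each $q_i$.

For a set $T$ of three indices, put
$$\pi(z)=\prod_{h\in T}(z-q_h),\qquad\Phi_T=\sum_{h\in T}\frac{\vartheta_hF}{\pi'(q_h)} .$$
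This is the second divided difference of the values $\vartheta_hF$ at the nodes $q_h$. It is a polynomial, because $F$ is symmetric. We write $T-i+l$ for the set obtained by replacing $i$ with $l$. The polynomials $\Phi_T$ satisfy a closed system of equations.

**Proposition 3.2.** *For $l\in T$,*
$$\Big(\mathcal A_l+\sum_{h\in T\setminus\{l\}}\frac{\vartheta_l-\vartheta_h}{q_l-q_h}+(k-1)(r+1)\Big)\Phi_T+\alpha\sum_{h\notin T}\frac{\sigma(q_h)}{(q_h-q_l)^2}\big(\Phi_{T-l+h}-\Phi_T\big)=0.\tag{3.1}$$
*For $l\notin T$ and any $j\in T$,*
$$(\mathcal A_l+kr-\alpha)\Phi_T+\alpha\Big(\sigma'(q_l)+\sum_{h\in T}\frac{\sigma(q_l)}{q_h-q_l}\Big)\frac{\Phi_{T-j+l}-\Phi_T}{q_j-q_l}=0.\tag{3.2}$$
*Both identities hold wherever $q_l$ differs from all the other coordinates.*

**Theorem 3.3.** *For all $n\ge3$ and all $T$, we have $\Phi_T\le0$ on $[0,1]^n$.*

*Proof.* Suppose first that two coordinates indexed by $T$ vanish. Call one of them $q_h$, and call the third coordinate $q_i$. Then $q_i\Phi_T=w_h-w_i$. So $\Phi_T\le0$ by Proposition 3.1, using continuity when $q_i=0$.

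Two stages remain.

- In stage I we freeze $q_n=0$ and consider only sets $T$ that contain $n$.
- In stage II nothing is frozen, and all $T$ are considered.

Call the unfrozen indices *free*. We treat both stages by the same argument, using induction on $n$ in each.

The claim holds whenever a free coordinate vanishes. If its index is in $T$, this is the preceding case. If not, we delete it and use the induction hypothesis.

Suppose that the claim fails. Maximize
$$p_l^{\,r}\,p_j\,\Phi_T(q)\tag{3.3}$$
over $q$, over $T$, over free $l$, and over free $j\in T$. The maximum is attained and positive. At a maximizer, $\Phi:=\Phi_T(q)>0$, all free coordinates are positive, and $q_l,q_j<1$. Moreover, $q_l$ is the smallest free coordinate, and $q_j$ is the smallest free coordinate in $T$.

Put $s_h=r\mathbf 1_{h=l}+\mathbf 1_{h=j}$. The first-order conditions are
$$\vartheta_h\Phi_T=s_hq_h\Phi .\tag{3.4}$$
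They also hold when $q_h\in\{0,1\}$, since then both sides vanish.

No other free coordinate equals $q_l$. Otherwise its index could replace $l$ in (3.3), and (3.4) would hold with two different values of $s_l$. So Proposition 3.2 applies at $l$.

Write $y=q_l$, $s=s_l$ and $\xi=y/(1-y)$. For free $h\ne l$, put $d_h=y/(q_h-y)$, so that $d_h\ge\xi$. The second-order condition is $\partial_l^2\Phi_T\le s(s+1)p_l^{-2}\Phi$. Together with (3.4), it gives
$$\frac{(\sigma(y)\partial_l^2+\rho(y)\partial_l)\Phi_T}{\Phi}\le s(s-r)\xi-s(k+K),\tag{3.5}$$
$$\frac{(\vartheta_l-\vartheta_h)\Phi_T}{(q_l-q_h)\Phi}=\begin{cases}-sd_h+s_h(1+d_h),&h\text{ free},\\ s,&h\text{ frozen}.\end{cases}\tag{3.6}$$

*Case 1: $l\in T$.* Then $j=l$ and $s=r+1$. For $h\notin T$, maximality gives $p_h\Phi_{T-l+h}\le p_l\Phi$. Therefore
$$\frac{\sigma(q_h)}{(q_h-y)^2}\big(\Phi_{T-l+h}-\Phi\big)\le\frac{q_h}{q_h-y}\,\Phi=(1+d_h)\Phi .$$
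Divide (3.1) by $\Phi$. By (3.6), the other indices contribute as follows.

- Each $h\notin T$ contributes at most $\alpha(1+d_h-sd_h)\le\alpha$.
- Each free $h\in T\setminus\{l\}$ contributes at most $-(\alpha+1)s\xi$, and there is at least one such $h$.
- The frozen index, if there is one, contributes $(\alpha+1)s$.

Using (3.5), we obtain
$$\begin{aligned}0&\le s\xi-s(k+K)+(k-1)s+\alpha(n-3)-(\alpha+1)s\xi+(\alpha+1)s\\&=-\alpha s\xi-\alpha s(n-2)+\alpha(n-3)<0,\end{aligned}$$
a contradiction.

*Case 2: $l\notin T$.* Then $s=r$. Maximality gives $p_l\Phi_{T-j+l}\le p_j\Phi$, that is,
$$\frac{\Phi_{T-j+l}-\Phi}{q_j-y}\le-\frac{\Phi}{1-y}.$$
The quotient $\sigma(y)/(q_h-y)$ equals $(1-y)d_h\ge y$ for free $h$, and it equals $y-1$ for the frozen index. So the large bracket in (3.2) is at least
$$(1-2y)+(1-y)d_j+y+(y-1)=(1-y)d_j .$$
The last term of (3.2) is therefore at most $-\alpha d_j\Phi$. In (3.6), the index $j$ gives at most $1+d_j$, the other free indices give negative values, and a frozen index gives $r$. Dividing (3.2) by $\Phi$ yields
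$$0\le-r(k+K)+\alpha(1+d_j)+\alpha r+(kr-\alpha)-\alpha d_j=-r\alpha(n-2)<0,$$
again a contradiction. ∎

**Remark 3.4.** The exchange terms in (3.1) resemble those of the eigenvector moment flow, which Bourgade and Yau [6] also study by a maximum principle. Here the terms of order zero can have the unfavorable sign, and the weight in (3.3) is chosen to absorb them.

## 4. The Usual Stochastic Order

We first integrate Theorem 3.3. Suppose that $0\le q_1<q_2\le q_3<1$. Replace these three numbers by the roots of
$$\pi_\varepsilon(z)=(z-q_1)(z-q_2)(z-q_3)-\varepsilon z(1-z).\tag{4.1}$$
For small $\varepsilon>0$, the signs of $\pi_\varepsilon$ show that the roots are distinct and lie in $[0,1)$. The largest moves up and the middle one moves down. The smallest moves up if $q_1>0$, and stays at $0$ otherwise.

**Proposition 4.1.** *For small $\varepsilon>0$, the move (4.1) strictly increases $\theta$ in the entropy order and does not increase $\mathbb P(\mathcal N^{(m)}_p\le k)$.*

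*Proof.* The values $\pi_\varepsilon(0)$ and $\pi_\varepsilon(1)$ do not depend on $\varepsilon$, so $q_1q_2q_3$ and $p_1p_2p_3$ are preserved. The functions $1/V$ and $s/V$ have primitives $\log q$ and $-\log p$. Hence Lemma 2.2(3) gives the first claim.

The roots satisfy $dq_h/d\varepsilon=\sigma(q_h)/\pi_\varepsilon'(q_h)$. Thus $dF/d\varepsilon=\Phi_{\{1,2,3\}}\le0$, and (2.1) gives the second claim. ∎

**Theorem 4.2.** *In the negative binomial case, $\theta\preceq\theta'$ implies $\mathcal N^{(m)}_p\le_{st}\mathcal N^{(m)}_{p'}$ for all $m$ and all $\alpha>0$.*

*Proof.* Pad both vectors with zeros to a common length $n$. Fix $m$ and $k$, and let $u(\theta)$ denote the probability (2.1). Since $V(s)\sim s$ at $0$, the function $H_\eta(t)$ is jointly continuous for $\eta\ge0$ and $t\ge0$. The set
$$\{\eta\in[0,\infty)^n:\ \eta\preceq\theta',\ u(\eta)\le u(\theta)\}$$
contains $\theta$. It is compact, because $\eta\preceq\theta'$ forces $\max\eta\le\max\theta'$. Choose $\eta$ in this set that maximizes $\int_0^\infty H_\eta$.

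It suffices to show that $H=H_{\theta'}-H_\eta$ vanishes identically, since then $\eta$ is a permutation of $\theta'$ by (2.2).

Suppose not. The function $\nu=VH''$ is an integer-valued step function, and its upward jumps come from coordinates of $\eta$. So $\{t>0:H(t)>0\}$ has finitely many components. Let $(t_0,t_1)$ be the leftmost one. Since $H(t_1)=H'(t_1)=0$, we have $\nu\ge1$ just to the left of $t_1$. In particular, some coordinate of $\eta$ is smaller than $t_1$.

If $H(0)>0$, raise that coordinate slightly. The relation $\eta\preceq\theta'$ persists, and $u$ does not increase, by Proposition 3.1. This contradicts maximality.

Otherwise $H(t_0)=0$. Then $H$ is not convex on $(t_0,t_1)$, so $\nu\le-1$ somewhere in this interval. As $\nu$ later reaches a value of at least $1$, the vector $\eta$ has two coordinates $\eta_2\le\eta_3$ in $(t_0,t_1)$. We distinguish two cases.

*Case $t_0>0$.* Here $\nu=0$ on $(0,t_0)$, and $\nu\ge1$ on some interval $(t_0,t_0+\delta)$ with $t_0+\delta<\eta_2$. Hence $\eta$ has a coordinate $\eta_1=t_0$. Apply (4.1) to $\eta_1,\eta_2,\eta_3$, and let $\widetilde H$ be the new difference.

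Fix $t_2\in(\eta_3,t_1)$. For small $\varepsilon$, we have $\widetilde H=H$ outside $(t_0,t_2)$. On $[t_0,t_0+\delta]$ the function $\nu$ drops by at most $1$. So $\widetilde H$ is convex there, with zero initial value and slope, and is therefore nonnegative. On $[t_0+\delta,t_2]$ the function $H$ is bounded away from $0$. Thus $\widetilde H\ge0$ for small $\varepsilon$.

*Case $t_0=0$.* If $\nu(0+)\ne0$, then $H(t)\sim\nu(0+)\,t\log t$ as $t\to0$. Hence $\nu(0+)\le0$, and $H$ is concave near $0$. With $t_2$ as before, it follows that $H(t)\ge ct$ on $[0,t_2]$ for some $c>0$.

Apply (4.1) to $\eta_2$, $\eta_3$ and an appended zero, which stays at zero. The change in $H$ vanishes at $0$ and beyond $t_2$, and its derivative is uniformly small. Again $\widetilde H\ge0$.

In both cases Proposition 4.1 contradicts the maximality of $\eta$. ∎

The transfer to the gamma case uses a classical formula; see [17, Section 9.7] for real matrices with $m\ge n$. The appendix checks it for all $m$ and $n$.

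**Lemma 4.3.** *For $\alpha\in\{\frac12,1\}$ there is a constant $C=C(\alpha,m,n)>0$ such that*
$$\mathbb P(\mathcal G^{(m)}_\beta\le x)=C\prod_i(x\beta_i)^r\sum_\lambda\frac{(r)_\lambda}{(r+1+K)_\lambda h_\lambda}P_\lambda(-x\beta),\qquad x>0.$$

**Theorem 4.4.** *In the gamma case, with $\alpha\in\{\frac12,1\}$, the relation $\theta\preceq\theta'$ implies $\mathcal G^{(m)}_\beta\le_{st}\mathcal G^{(m)}_{\beta'}$ for all $m$.*

*Proof.* Let the lengths be $n$ and $n'$. Since $H_\theta(t)\sim n\log(1/t)$ at $0$, we have $n\le n'$.

If $n<n'$, append $n'-n$ entries equal to a small $\delta$ to $\theta$. This can only increase the largest eigenvalue. The difference $H$ is unchanged on $[\delta,\infty)$. On $(0,\delta]$ it becomes affine, with slope $-\int_\delta^\infty\nu(s)s^{-2}ds<0$. So the order persists, and we may assume that $n=n'$.

Fix $x>0$. Put $p_i=(1+k\theta_i/x)^{-1}$, and define $p_i'$ likewise. Lemma 2.2(2), Theorem 4.2 and (2.4) give
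$$\prod_i(kp_i)^r\,{}_2F_1(-k,r;r+1+K;p)\ \ge\ \prod_i(kp'_i)^r\,{}_2F_1(-k,r;r+1+K;p').$$
Let $k\to\infty$. Then $kp_i\to x\beta_i$ and $(-k)_\lambda k^{-|\lambda|}\to(-1)^{|\lambda|}$. Dominated convergence applies, because $|(-k)_\lambda|\le(k+K)^{|\lambda|}$ and $0\le(r)_\lambda\le(r+1+K)_\lambda$. By Lemma 4.3, the limit is the required inequality. ∎

The converse rests on the following limit, proved in the appendix.

**Proposition 4.5.** *Let $X_m$ be $\mathcal G^{(m)}_\beta$ or $\mathcal N^{(m)}_p$. For every $t>0$,*
$$\lim_{m\to\infty}\frac1r\log\mathbb P(X_m\le rt)=-H_\theta(t).$$

*Proof of Theorem 1.1.* Clearly (1) implies (2). Proposition 4.5 shows that (2) implies (3). Theorems 4.2 and 4.4 show that (3) implies (1). ∎

**Example 4.6.** The vectors $\beta=(10,10,18)$ and $\beta'=(8,15,15)$ have the same sum and the same product, and $\nu$ has sign pattern $+,-,+$. By Lemma 2.2(3), $\mathcal G^{(m)}_\beta\le_{st}\mathcal G^{(m)}_{\beta'}$ for all $m$. The logarithms are incomparable under $\prec^w$, since $10>8$ but $10\cdot10<8\cdot15$.

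The conclusion does not extend to the sum of the two largest eigenvalues. Divided by $r$, that sum tends to $24/120$ for $\beta$ and to $23/120$ for $\beta'$.

Because $\alpha$ is arbitrary in Theorem 4.2, we also obtain convolutions with unequal real shapes.

**Corollary 4.7.** *Suppose that $\sum_i\alpha_iD_t(\theta_i)\le\sum_i\alpha_i'D_t(\theta'_i)$ for all $t>0$. Then, for independent summands and in the respective cases,*
$$\sum_iN_{\alpha_i,p_i}\le_{st}\sum_iN_{\alpha'_i,p'_i},\qquad\sum_iG_{\alpha_i,\beta_i}\le_{st}\sum_iG_{\alpha'_i,\beta'_i}.$$

*Proof.* Round each $\alpha_i$ down, and each $\alpha_i'$ up, to a multiple of $\alpha$. Split the summands into pieces of shape $\alpha$, apply Theorem 4.2 with $m=1$, and let $\alpha\to0$.

The proof of Lemma 2.2(2) also applies to weighted sums. The gamma case follows, since $N_{\alpha_i,p}/a$ converges in law to $G_{\alpha_i,\beta_i}$ when $q/p=a/\beta_i$ and $a\to\infty$. ∎

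**Remark 4.8.** We compare these results with earlier ones. Each relation that generates Zhang's order increases $\sum\alpha_i\varphi(\log p_i)$, or $\sum\alpha_i\varphi(\log\beta_i)$, for every nonnegative decreasing convex $\varphi$. So Corollary 4.7 contains the theorem on the usual stochastic order in [21, Section 5]. This one-customer case can also be obtained by comparing tails of Lévy measures, an argument that relies on infinite divisibility.

For Wishart matrices, monotonicity in each covariance eigenvalue goes back to Anderson and Das Gupta [1]. Comparisons under majorization of the logarithms were made by Perlman; see the discussion in [22]. For the largest eigenvalue they also follow from the Gaussian (B)-theorem [8]. Example 4.6 lies outside these results.

Moves of three points that preserve two sums are a known device for third-order convexity inequalities; see Brady [7]. The proof of Theorem 4.2 adapts this device.

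## 5. Arbitrary Arrival Times

In this section $\alpha=1$. Let $L(s,t)$ be the last passage time from $(1,s)$ to $(n,t)$. If the arrival times are $A_1\le\dots\le A_m$, then customer $t$ leaves at time $\max_{s\le t}\{A_s+L(s,t)\}$. So it suffices to order the whole array $L$.

Write $u[s,t]=u_s+\dots+u_t$. For two rows $u,v$, the array is
$$L_{u,v}(s,t)=\max_{s\le j\le t}\{u[s,j]+v[j,t]\}.$$
The next lemma is a form of the interchangeability of stations [19], [18]. Its ingredients are the Burke property [3] and the invariance of passage times under queueing maps [9]. We include a proof because we need the inequality $\tilde u\le u$.

**Lemma 5.1.** *Let $u,v$ be independent rows of independent geometric variables, with failure probabilities $q_1>q_2$. They can be coupled with such a pair of rows $\tilde u,\tilde v$ with failure probabilities $q_2,q_1$, so that $\tilde u\le u$ and $L_{\tilde u,\tilde v}=L_{u,v}$.*

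*Proof.* Let $Q_0$ be an independent geometric variable with failure probability $q_2/q_1$. Define
$$\tilde u_j=\min(u_j,Q_{j-1}),\qquad\tilde v_j=v_j+(u_j-Q_{j-1})_+,\qquad Q_j=v_j+(Q_{j-1}-u_j)_+ .$$
The map $(Q_{j-1},u_j,v_j)\mapsto(Q_j,\tilde v_j,\tilde u_j)$ is an involution that preserves the weight $q_1^{u-Q}q_2^{Q+v}$. By induction on $j$, the rows $\tilde u,\tilde v$ have the stated law.

Put $R_j=Q_{j-1}-\tilde u_j$ and $d_j=u_j-\tilde u_j=\tilde v_j-v_j$. These are nonnegative, and $R_jd_j=0$. Telescoping gives
$$v[s,j-1]+\tilde u[j+1,t]=R_j-R_s+\tilde u[s+1,t].$$
Subtract the weight missed by a path from the total weight of columns $s,\dots,t$. For a common constant $c$, we get
$$L_{u,v}(s,t)=c-\min_j\{R_j+d[j+1,t]\},\qquad L_{\tilde u,\tilde v}(s,t)=c-\min_j\{R_j+d[s,j-1]\}.$$
The two minima agree if $d$ vanishes on $[s,t]$. Otherwise both are zero, attained at the last and the first $j$ with $d_j>0$, respectively. ∎

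*Proof of Theorem 1.2.* Consider geometric stations. The array $L$ is an increasing function of the array of any two adjacent rows, when the other rows are held fixed. By Lemma 5.1, its law does not depend on the order of the rows.

One can pass from $p$ to $p'$ by lowering entries and then spreading pairs of entries with fixed product [16, 5.A.9 and 2.B.1]. Lowering an entry clearly increases $L$, and ordered couplings can be composed. So it remains to treat two rows with
$$p_1'<p_1\le p_2<p_2',\qquad a:=p_1'/p_1=p_2/p_2'.$$

Take rows $u,v$ with success probabilities $p_1,p_2'$, and let $\tilde u,\tilde v$ be as in Lemma 5.1. Let $\zeta_{jl}$ be independent geometric variables with success probability $a$. Put
$$\Delta_j=\sum_{l=0}^{u_j}\zeta_{jl}\ \ge\ \widetilde\Delta_j=\sum_{l=0}^{\tilde u_j}\zeta_{jl}.$$
By the shape-mixture identity of [21, Section 3], adding these increments multiplies the success probability by $a$. So $(u+\Delta,v)$ has parameters $(p_1',p_2')$, and $(\tilde u+\widetilde\Delta,\tilde v)$ has parameters $(p_2,p_1)$. Finally,
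$$L_{u+\Delta,v}(s,t)=\max_{s\le j\le t}\big\{\Delta[s,j]+u[s,j-1]+L_{u,v}(j,t)\big\},$$
and each term is at least its counterpart with tildes.

For exponential stations, put $p_i=\varepsilon\beta_i$, multiply the arrays by $\varepsilon$, and let $\varepsilon\to0$. The multivariate stochastic order is preserved under weak limits. ∎

**Remark 5.2.** Lehtonen [14] and Tsoucas and Walrand [18] ordered departure processes by balancing rates with a fixed sum. Theorem 1.2 needs only the weaker condition on the logarithms.

Theorem 1.1 also orders the departure time of each customer under Poisson arrivals to an empty line, since such arrivals amount to one more common station. We do not know whether the entropy order suffices for arbitrary arrivals. We also do not characterize the order at a single fixed $m$.

## Appendix A. Proofs

For $\lambda$ with at most $n$ parts, put $x_i=\lambda_i-\alpha(i-1)$. Multiplying the hook factors row by row gives
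$$\frac1{h_\lambda}=\prod_{i<j}\frac{\Gamma(x_i-x_j+1)}{\Gamma(x_i-x_j+1-\alpha)}\prod_i\frac1{\Gamma(x_i+K+1)}.\tag{A.1}$$
The branching rule [15, VI.6, VI.7, VI.10] states that
$$P_\lambda(q)=\sum_\mu\psi_{\lambda/\mu}\,q_n^{|\lambda|-|\mu|}P_\mu(q_1,\dots,q_{n-1}),$$
where $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\lambda_n\ge\mu_n=0$. With $z_h=\mu_h-\alpha(h-1)$ and $f(s)=\Gamma(s+1)/\Gamma(s+\alpha)$,
$$\psi_{\lambda/\mu}=\prod_{1\le i\le h<n}\frac{f(z_i-z_h)\,f(x_i-x_{h+1}-\alpha)}{f(x_i-z_h)\,f(z_i-x_{h+1}-\alpha)}.\tag{A.2}$$

*Proof of Proposition 3.1.* Fix $\mu$. For $\lambda$ interlacing with $\mu$, put $\omega(\lambda)=(r)_\lambda\psi_{\lambda/\mu}/h_\lambda$ and $d=|\lambda|-|\mu|$. Define
$$B_i(\lambda)=\frac{(x_i+r)\prod_{h<n}(x_i-z_h+\alpha)}{\prod_{l\ne i}(x_i-x_l)},\qquad C_i(\lambda)=\frac{\prod_{h\le n}(x_i-z_h)}{\prod_{l\ne i}(x_i-x_l)}.$$
Lagrange interpolation gives $\sum_iB_i=r+d$ and $\sum_iC_i=d$. Also, $B_i(\lambda)=0$ if $\lambda+e_i$ fails to interlace with $\mu$, and $C_i(\lambda)=0$ if $\lambda-e_i$ fails to.

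In the product of (A.1) and (A.2), the factors that involve two of the $x$'s reduce to $\prod_{i<j}(x_i-x_j)$. Raising $x_i$ by one in the resulting expression gives
$$\omega(\lambda)B_i(\lambda)=\omega(\lambda+e_i)C_i(\lambda+e_i).$$
Therefore the following sum telescopes:
$$(r-p_n\partial_n)\sum_{\lambda_1\le k}\omega(\lambda)q_n^d=\sum_{\lambda_1\le k}\omega(\lambda)\sum_i\big(B_iq_n^d-C_iq_n^{d-1}\big)=\sum_{\lambda_1=k}\omega(\lambda)B_1(\lambda)q_n^d .$$
All factors of $B_1$ are positive, and $z_h\le x_h$. Hence $B_1(\lambda)\ge B^*(\lambda)>0$, where $B^*$ is obtained by putting $z_h=x_h$. Multiply by $P_\mu$ and sum over $\mu$, to get
$$w_n\ge\sum_{\lambda_1=k}\frac{(r)_\lambda}{h_\lambda}B^*(\lambda)P_\lambda(q)\ge0 .$$
The first inequality is an equality if $q_n=0$. The middle expression is symmetric in $q$, so both claims follow. ∎

*Proof of Proposition 3.2.* Both statements are rational identities, so we may take the coordinates to be distinct and in $(0,1)$. In place of $(q_h)_{h\in T}$, use the local coordinates
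$$t_a=\sum_{h\in T}\int_{1/2}^{q_h}\frac{z^a}{\sigma(z)}\,dz,\qquad a=0,1,2.$$
Put $X_a=\partial/\partial t_a$ and $\Theta(z)=X_0+zX_1+z^2X_2$. Then $\vartheta_h=\Theta(q_h)$ for $h\in T$. It follows that $X_2=\sum_{h\in T}\vartheta_h/\pi'(q_h)$ and $\Phi_T=X_2F$.

Let $e=\sum_{h\in T}q_h$. By interpolation,
$$X_2q_h=\frac{\sigma(q_h)}{\pi'(q_h)}\quad(h\in T),\qquad X_2\pi(z)=-\sigma(z),\qquad X_2e=-1.$$
For $h\notin T$ and any $j\in T$, Newton's interpolation formula gives
$$\delta_h:=\vartheta_hF-\Theta(q_h)F=\pi(q_h)\,\frac{\Phi_{T-j+h}-\Phi_T}{q_h-q_j}.\tag{A.3}$$

Let $l\notin T$. The only part of $\mathcal A_l$ that fails to commute with $X_2$ is $\alpha$ times
$$\sum_{h\in T}\frac{\vartheta_l-\vartheta_h}{q_l-q_h}=\frac{\pi'(q_l)}{\pi(q_l)}\big(\vartheta_l-\Theta(q_l)\big)+3X_1+(3q_l+e)X_2 .$$
We have $X_2(\pi'/\pi)=-(\sigma/\pi)'$. Applying $X_2$ to (2.3) therefore gives
$$(\mathcal A_l+kr-\alpha)\Phi_T-\alpha\,(\sigma/\pi)'(q_l)\,\delta_l=0 .$$
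By (A.3), this is (3.2).

Now let $l\in T$. Then
$$\sum_{h\in T\setminus\{l\}}\frac{\vartheta_l-\vartheta_h}{q_l-q_h}=2X_1+(q_l+e)X_2.\tag{A.4}$$
For a smooth function $g$, define
$$\begin{aligned}E_g(z)={}&\Theta(z)^2g+\sigma(z)\Theta'(z)g+(\rho-\sigma')(z)\,\Theta(z)g\\&+\sigma(z)\Big\{krg+\alpha\big(2X_1+(z+e)X_2\big)g+\alpha\sum_{h\notin T}\frac{\Theta(z)g-\vartheta_hg}{z-q_h}\Big\}.\end{aligned}$$
Then $E_g(q_i)=\sigma(q_i)(\mathcal A_i+kr)g$ for $i\in T$. In particular, $E_F$ vanishes at the three nodes. Apply $X_2$ to the identity $E_F(q_l)=0$ and divide by $\sigma(q_l)$. This gives
$$(\mathcal A_l+kr-\alpha)\Phi_T+\frac{E_F'(q_l)}{\pi'(q_l)}=0.\tag{A.5}$$
The last quotient is the third divided difference of $E_F$ at the three nodes, with $q_l$ repeated. Modulo polynomials of degree at most two in $z$,
$$E_F(z)\equiv z^4X_2\Phi_T+z^3\big(2X_1+k-r-1+\alpha\big)\Phi_T+\alpha\sum_{h\notin T}\frac{\sigma(q_h)\delta_h}{q_h-z}.$$
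So the quotient equals
$$\big((q_l+e)X_2+2X_1+k-r-1+\alpha\big)\Phi_T+\alpha\sum_{h\notin T}\frac{\sigma(q_h)\delta_h}{\pi(q_h)(q_h-q_l)} .$$
Insert this in (A.5). Using (A.4), and (A.3) with $j=l$, we obtain (3.1). ∎

*Proof of Lemma 4.3.* Let $Y$ be uniform on the $n\times m$ matrices of operator norm at most one. The Gaussian density shows that the probability is a constant times
$$\prod_i(x\beta_i)^r\;\mathbb E\,e^{-x\operatorname{tr}BYY^*}.$$
We use the standard zonal polynomial integrals [11], [17, Sections 7.2 and 7.3]. By invariance, the expectation equals
$$\sum_\lambda\frac{P_\lambda(-x\beta)}{h_\lambda}\,\frac{\mathbb E P_\lambda(YY^*)}{P_\lambda(1^n)}.$$
Let $d=\min(m,n)$ and $d'=\max(m,n)$. The $d\times d$ Gram matrix of $Y$ is matrix beta with parameters $\alpha d'$ and $1+\alpha(d-1)$. Hence
$$\mathbb EP_\lambda(YY^*)=P_\lambda(1^d)\,\frac{(\alpha d')_\lambda}{(r+1+K)_\lambda}.$$
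Now $P_\lambda(1^d)$ is $(\alpha d)_\lambda$ times a factor that does not depend on $d$. So $P_\lambda(1^d)(\alpha d')_\lambda=P_\lambda(1^n)(r)_\lambda$, which proves the formula. ∎

*Proof of Proposition 4.5.* In the gamma case, the diagonal entries of $W$ are independent with laws $G_{r,\beta_i}$, and none exceeds the largest eigenvalue. Chernoff's bound gives $\mathbb P(X_m\le rt)\le e^{-rH_\theta(t)}$.

For the lower bound, take $t'<t$ and change each $\theta_i$ to $\min(\theta_i,t')$. Under the new law, the event has probability tending to one, by the law of large numbers. The logarithm of the likelihood ratio of the new law to the old, divided by $r$, tends in probability to $H_\theta(t')$. Thus the lower limit is at least $-H_\theta(t')$. Now let $t'\uparrow t$.

In the negative binomial case, arrange $q$ in decreasing order. The polynomial $P_\lambda$ is monic, has nonnegative coefficients, and contains only monomials dominated by $\lambda$. So
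$$q^\lambda\le P_\lambda(q)\le q^\lambda P_\lambda(1^n).$$
By (A.1) and (A.2), uniformly for $\lambda_1\le rt$, the probability of $\lambda$ is
$$e^{O(\log r)}\prod_i\mathbb P(N_{r,p_i}=\lambda_i).$$
There are polynomially many such $\lambda$. By Stirling's formula, the limit in the proposition is therefore
$$-\min_{t\ge y_1\ge\dots\ge y_n\ge0}\ \sum_i\int_{y_i}^{\theta_i}\frac{s-y_i}{s(1+s)}\,ds .$$
The $i$th term is smallest at $y_i=\min(t,\theta_i)$. These values are in decreasing order, so the minimum is $H_\theta(t)$. ∎
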